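# One switch-affine analog neuron does not suffice for letter-by-letter Turing universality

Claude

*Autonomous unpublished manuscript*

## Abstract

Siegelmann and Margenstern (1999) built a universal network of nine switch-affine neurons, six Boolean and three analog. Two analog neurons are easily seen to be enough. We prove that one is not, if the weights are rational and the data are read letter by letter. Whatever its number of Boolean neurons and its running time, such a network cannot look up a binary address in a table, and there is a fixed 2-tag system that it cannot simulate. If its Boolean neurons stay Boolean on all binary inputs and its analog neuron is never clipped by arbitrarily small amounts, then no computable encoding of linear length makes it universal either. Longer encodings are left open. The affine restriction is essential: one analog neuron that may be squared suffices for every recursively enumerable language.

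*Keywords:* Recurrent neural networks; Switch-affine neurons; Lower bounds; Universal computation; Tag systems

## 1. Introduction

A finite recurrent network can match a Turing machine because its analog neurons hold numbers of unbounded precision. Its Boolean neurons supply only a finite control. We ask how few analog neurons a universal network can have.

We use the model of Siegelmann and Margenstern (1999). Each neuron is updated by

$$x_i:=\sigma(P_i),\qquad \sigma(t)=\min(1,\max(0,t)),\tag{1}$$

where $P_i$ is a polynomial with rational coefficients in the neurons and in some binary input channels. Each neuron is designated *Boolean* or *analog*. The network is *switch-affine* if every monomial contains at most one analog variable, to the first power. It *halts* when a distinguished Boolean neuron $H$ takes the value 1.

The Boolean neurons also use the continuous function $\sigma$, so their being Boolean is a condition on the run. A run is *legal* if they stay in $\{0,1\}$ up to and including the halting time, or forever if there is none.

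An input symbol is a vector of channel values, and $\bot$ is the zero, or *idle*, symbol. A *letter code* consists of nonempty words $c_0,c_1$ and an end word $c_e$ over these symbols. It presents $v\in\{0,1\}^n$ as the stream $c_{v_1}\cdots c_{v_n}c_e\bot\bot\cdots$. A state *accepts* $S\subseteq\{0,1\}^n$ if the runs from it on all $v\in\{0,1\}^n$ are legal and halt exactly for $v\in S$. There is no time limit.

By *direct input* we mean the protocol of Siegelmann and Margenstern. The network starts from the zero state and receives a nonempty word at one bit per step. Extra channels mark the duration of the word, its first bit, and the step after its last bit.

Siegelmann and Margenstern simulate any 2-tag system, reading the tag word letter by letter, with three analog neurons. Two suffice by a two-stack construction (Koiran, Cosnard, & Garzon, 1994; Siegelmann & Sontag, 1995), which we recall in Section 2.

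For one analog neuron, the closest result is due to Šíma (2020). A first-order analog neuron together with threshold units cannot accept $\{0^n1^n\}$, even off-line. That obstruction disappears when the slope can be switched, since one may halve the neuron on 0 and double it on 1. Moore (1998) proved lower bounds for real-time analog recognizers. Koiran et al. (1994) and Cotler and Rezchikov (2024) gave obstructions for one-dimensional maps that follow a machine configuration by configuration. The following theorem assumes neither a time bound nor a step-by-step simulation.

**Theorem 1.** *Let a switch-affine network with rational weights have one analog neuron and any number of Boolean neurons. Fix a letter code with $|c_0|=|c_1|$. For all large $n$, at most a fraction $2^{-2^{n/3}}$ of the sets $S\subseteq\{0,1\}^n$ are accepted from some state of the network.*

The analog value in that state may be any real number in $[0,1]$. Thus no encoding of a program, however long, helps.

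**Corollary 1.** *No such network can receive an arbitrary table $p\in\{0,1\}^{2^n}$, presented in any way, then read an address $v\in\{0,1\}^n$ in a fixed letter code, and halt exactly when $p_v=1$, for all $n$ and with legal runs. There is also a 2-tag system with twelve letters whose halting words no such network accepts when it reads them letter by letter. Hence the least number of analog neurons with which rational switch-affine networks accept all recursively enumerable languages, letter by letter, is two.*

An extra hypothesis lets us treat arbitrary encodings of linear length. Say that a network *clips cleanly* if, for some $\varepsilon>0$, the argument of $\sigma$ in its analog neuron never lies in $(-\varepsilon,0)\cup(1,1+\varepsilon)$ before halting.

**Theorem 2.** *Let a switch-affine network with rational weights and one analog neuron be legal and clip cleanly on all direct inputs. Then it has at most $2^{O(n\log\log n/\log n)}$ different halting times on inputs of length at most $n$. Consequently, there is a recursively enumerable set that no computable encoding of linear length reduces to the network's halting set.*

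We do not decide whether longer encodings, such as unary ones, can give one analog neuron an undecidable halting set. That question is related to the open target discounted-sum problem (Boker, Henzinger, & Otop, 2015).

Both theorems fail if degree two is allowed in Eq. (1).

**Theorem 3.** *Every recursively enumerable language of nonempty binary words is accepted, with direct input, by a network with rational weights, finitely many Boolean neurons and one analog neuron $x$, in which the update of $x$ may contain $x^2$. The network is legal on every input and never clips $x$.*

The simulation in Theorem 3 is very slow. Earlier universal one-dimensional maps used roots or rational functions (Kurganskyy, Potapov, & Sancho-Caparrini, 2008).

Section 2 derives Corollary 1 from Theorem 1. Section 3 shows that one analog neuron must lose almost all of its input. Section 4 deduces Theorems 1 and 2, and Section 5 proves Theorem 3.

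## 2. Tag systems

A 2-tag system repeatedly reads the first letter of its word, deletes two letters, and appends the production of the letter read. It stops on reading the halting letter, or when fewer than two letters remain.

We follow it in passes. A word $W$ has *frame* $\varphi\in\{0,1\}$ if the letters read are those at positions $\varphi,\varphi+2,\dots$, counted from 0. Their productions form the next word, whose frame is $\varphi+|W|$ modulo 2.

Consider the following system, where $b,f\in\{0,1\}$, subscripts are added modulo 2, and $h$ is the halting letter:

$$\begin{array}{lll}
s_b\to t_b, & t_0\to s_0s_0, & t_1\to s_1h,\\[2pt]
e_{bf}\to o_{b+f}\,o_{b+f}\,d^{\,b},\quad & o_b\to E_b=e_{b0}\,e_{b1}\,d^{\,b},\quad & d\to dd.
\end{array}$$

Let $n\ge3$, $p\in\{0,1\}^{2^n}$ and $v\in\{0,1\}^n$. Form $T_p$ from $ppp$ by replacing 0 with $s_0s_0$ and 1 with $s_1h$. Start on $T_pE_{v_1}\cdots E_{v_n}$.

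A run of $d$'s produces an even run of $d$'s, and even runs do not affect frames, so we ignore them. In either frame, each of the $n$ address blocks produces a new block. The word therefore never becomes too short.

Let $(Pv)_i=v_1+\dots+v_i$ modulo 2. The first pass turns the table entries into letters $t_b$, and turns the $i$th block into $o_wo_wd^{\,v_i}$ with $w=(Pv)_i$. The next frame is $(Pv)_n$. The second pass keeps the table entries whose position has this parity, replaces $v$ by $Pv$, and restores frame 0.

After $n$ such double passes, the table consists of three copies of the entry at position

$$a(v)=\sum_{r=1}^n (P^rv)_n\,2^{r-1}.$$

The number of entries is now odd, so the next double pass ends in frame 1. If the entry is 1, then $h$ is read. If it is 0, then $h$ never appears again.

The map $a$ is a bijection. Indeed, suppose that $a(v)=0$ and that $w=Pv$ has its first nonzero coordinate at $i$. Then $((P-1)^rw)_n=0$ for all $r<n$, whereas $((P-1)^{n-i}w)_n=1$. So the linear map $v\mapsto((P^rv)_n)_{r\le n}$ has trivial kernel.

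*Proof of Corollary 1.* In either task, every set of addresses is accepted from the state reached after a suitable table. (If the network halts during the table, use its halting state.) Restrict the addresses to $\{01,10\}^n$. These are presented by the code words $c_0c_1$ and $c_1c_0$, which have equal lengths. This contradicts Theorem 1.

For the upper bound, store two stacks in base 4 with digits 1 and 3. Pushing and popping are affine. The neurons $\sigma(4x)$ and $\sigma(4x-2)$ are Boolean, and report emptiness and the top digit. Every Boolean function is a multilinear polynomial, so Boolean neurons can implement any finite control and select the affine map to apply. The input is pushed on one stack as it arrives. *Q.E.D.*

## 3. Loss of information with one analog neuron

The idea is that runs which pass close to one another can be spliced. If many inputs lead to different states, then one run admits many independent small changes that become visible at the same moment. Their sum does not fit in $[0,1]$.

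The growth of sumsets, together with the separation that algebraic parameters provide, is a theme from the theory of self-similar sets (Hochman, 2014; Algom, Hochman, & Wu, 2024). We use none of its theorems.

### 3.1. Steps and gains

A state is a pair $(q,x)$, where the *control state* $q$ lists the Boolean neurons. Step $t$ leads from time $t$ to time $t+1$ and has the form

$$x_{t+1}=\sigma(\alpha x_t+\beta).$$

The *slope* $\alpha$ and the constant $\beta$ depend only on $q_t$ and the input symbol. A step is *legal* if it produces Boolean values in all Boolean neurons.

Fix an integer $\Lambda\ge2$ that bounds the absolute values of all coefficients of $x$ in all neurons, and also $1/|\alpha|$ for every nonzero slope. Fix $0<\gamma\le1/\Lambda$.

**Lemma 1.** *Two legal steps from $(q,x)$ and $(q,x')$ on the same symbol, with $|x-x'|<\gamma$, lead to the same control state. The new analog values differ by at most $|\alpha||x-x'|$.*

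*Proof.* The function $\sigma$ is 1-Lipschitz. The two new values of any Boolean neuron therefore differ by less than 1, and are equal. ∎

The *gain* $G_t$ is the product of the first $t$ slopes, and $g_t=|G_t|$. The next lemma is an elementary analogue of the hyperbolicity theorem of Mañé (1985).

**Lemma 2.** *There is an integer $C_1$ with the following property. Let a legal run have idle input from time $n\ge1$ on, and put $N=C_1n$. Suppose that its first $N$ slopes are nonzero and that it halts later than time $N$. Then*

$$\text{there is a first } M\le N \text{ with } g_M>\Lambda^n,\text{ and } g_t\ge2^ng_M \text{ for some } t\le N.\tag{2}$$

*Proof.* The *class* of a state is $(q,\lfloor x/\gamma\rfloor)$. Call an interval of times $[t,t']\subseteq[n,N]$ *flat* if $g_r\le g_t$ throughout it.

The two ends of a flat interval with $p=t'-t>0$ have different classes. Otherwise, Lemma 1 gives by induction on $r\ge t$ that

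$$q_{r+p}=q_r,\qquad g_r\le g_t,\qquad |x_{r+p}-x_r|\le (g_r/g_t)\,|x_{t'}-x_t|<\gamma.$$

Here we use $g_{r+p}/g_r=g_{t'}/g_t\le1$. The control would be periodic, and the run would never halt.

We next show that a flat interval meeting at most $i$ classes contains at most $L_i$ times, where $L_i$ depends only on the network and $\gamma$. Take $L_1=1$. The class at time $t$ does not occur in $[t+1,t']$. Cut this interval just before each time at which $g$ exceeds all its earlier values in the interval. The parts are flat and meet at most $i-1$ classes.

The initial gains of two successive parts have a ratio greater than 1 that is a product of at most $L_{i-1}$ numbers $|\alpha|$. This ratio is therefore at least some constant greater than 1. All these initial gains lie in $[g_t/\Lambda,g_t]$. Hence the number of parts is bounded, which gives $L_i$.

There are finitely many classes. So, starting from any idle time, the gain exceeds its current value within a bounded number of steps, by a factor bounded away from 1. It thus doubles within a bounded number of steps. Since $g_n\ge\Lambda^{-n}$, statement (2) needs only $O(n)$ doublings. ∎

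Note that $M>n$, and that $g_t<g_M$ for $t<M$.

### 3.2. Splicing

A *block family* $\mathcal I$ is the set of streams $u_1u_2\cdots$ with $u_i\in U_i$, where each $U_i$ is a nonempty set of words of a common length between 1 and a constant $k$. We assume that the control state records the last $k$ input symbols. This is arranged by adding a shift register of Boolean neurons, which affects neither $x$ nor $H$.

Let all streams of $\mathcal I$ be idle from time $n$ on, let $N=C_1n$, and fix an initial state $z$. We use three definitions.

- A step is *linear* if it starts with $H=0$, is legal, has $\alpha\ne0$, and has $\alpha x+\beta\in[0,1]$.
- The pair $(z,\mathcal I)$ is *safe* if the following holds on every stream of $\mathcal I$. Each step $t<N$ that starts with $H=0$ and is preceded only by linear steps is legal and has $\alpha x+\beta\notin(-\gamma,0)\cup(1,1+\gamma)$.
- A run from $z$ on a stream of $\mathcal I$ is *good* if its first $N$ steps are linear and (2) holds.

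**Proposition 1.** *If $(z,\mathcal I)$ is safe, the tuple $(M,q_M,G_M,x_M)$ takes at most $2^{O(n\log\log n/\log n)}$ values on good runs. The implied constant depends only on the network, $\gamma$ and $k$.*

The rest of Section 3 proves this. We assume throughout that $n$ is large.

The *transition* of a step is the triple (control state, input symbol, next control state). A sequence of consecutive transitions starting at the control state of $z$ has *formal values* $\tilde x_0=x_0$ and $\tilde x_{t+1}=\alpha\tilde x_t+\beta$.

**Lemma 3.** *Let $\omega$ be such a sequence, of length $T\le N$. Suppose that for each $t<T$ some run from $z$ on $\mathcal I$, linear for $T$ steps, has the same transition as $\omega$ at step $t$, and has values at times $t$ and $t+1$ at distance less than $\gamma$ from the formal ones. Then $\omega$ begins a run from $z$ on $\mathcal I$ that is linear for $T$ steps.*

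*Proof.* Because of the shift register, each input block of $\omega$, including a final incomplete one, agrees with a stream of $\mathcal I$. So the input of $\omega$ extends to a stream of $\mathcal I$.

Suppose that the run on this stream follows $\omega$ linearly up to time $t$. Its next step is legal by safety, and follows $\omega$ by Lemma 1. The argument $\tilde x_{t+1}$ is at distance less than $\gamma$ from $[0,1]$, so by safety it lies in $[0,1]$. ∎

### 3.3. Pieces and types

For a good run, arrange the steps $[0,M)$ in a binary tree of intervals. The root is $[0,M)$. A node $[a,b)$ of length at least 2 is split at the first $c\in(a,b)$ that maximizes $g_c$. By induction down the tree, every node satisfies

$$g_t\le g_b\quad(a<t<b),\qquad\text{and, if } a>0,\qquad g_t\le g_a\quad(a<t<b).\tag{3}$$

One step changes $g$ by a factor of at most $\Lambda$. Hence every node with $a>0$ satisfies

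$$g_t\le\Lambda g_a\quad(a\le t\le b),\qquad g_b\ge g_a/\Lambda.\tag{4}$$

Put $\ell=\lceil\log_2n\rceil$. For $j=1,\dots,J$ define

$$m_j=\ell^{3j},\qquad \eta_j=2^{-m_j/\ell},$$

where $J$ is the largest integer with $m_J\le\sqrt n$. Thus $J=\Theta(\log n/\log\log n)$. Fix a *scale* $j$, and write $m,\eta$ for $m_j,\eta_j$.

Call a node *large* if its length is at least $m$. Mark the root, the minimal large nodes, and every node that has two large children, together with those children. The remaining large nodes lie on paths along which the length drops by less than $m$ at each edge. Going down each such path, mark a node as soon as it is shorter than the last marked node by at least $m$.

There are at most $M/m$ minimal large nodes, and the last rule makes at most $M/m$ marks. So there are $O(n/m)$ marked nodes in all.

The maximal marked nodes properly inside a marked node $I$ are its *holes*. The remaining steps of $I$ form its *piece*. The pieces at one scale are disjoint. A nonempty piece has fewer than $2m$ steps, and its node has at most one hole. It therefore consists of one or two intervals, called *segments*.

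The *type* of a run at scale $j$ consists of:

- $M$ and the set of marked nodes;
- $q_t$, $G_t$ and $\lfloor x_t/\eta\rfloor$ at every endpoint $t$ of a marked node;
- $\max_{t\le r\le t'}g_r$ for every segment $[t,t')$.

A gain is a product of at most $N$ factors from a fixed finite set, so it has $n^{O(1)}$ possible values. The number of types is therefore at most

$$\bigl(n^{O(1)}/\eta\bigr)^{O(n/m)}=2^{O(n/\ell)}.\tag{5}$$

### 3.4. Grafts

The steps of a node $I=[a,b)$ in a good run $\rho$ compose to an affine map $x\mapsto(G_b/G_a)x+o_I(\rho)$. We call $o_I(\rho)$ the *offset* of $I$.

Let $\rho,\rho'$ be good runs of the same type at scale $j$. Suppose that they have equal offsets on the holes of a marked node $I=[a,b)$, but that

$$\delta=o_I(\rho')-o_I(\rho)\ne0.$$

Then the piece of $I$ is nonempty. The *graft* of $\rho'$ on $\rho$ at $I$ replaces the transitions of $\rho$ on this piece by those of $\rho'$. The types agree, so the transitions fit together and each segment keeps its total slope. We call $\delta$ the *displacement* of the graft.

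We need the following consequence of the theorem of Baker and Wüstholz (1993). Let $a_1,\dots,a_r$ be positive rationals, with the numerator and denominator of $a_i$ at most $A_i$, where $A_i\ge3$. Let $b_1,\dots,b_r$ be integers of absolute value at most $B$, where $B\ge3$. If $\prod a_i^{b_i}\neq1$, then

$$\Bigl|\prod a_i^{b_i}-1\Bigr|\ge\exp\Bigl(-C(r)\,\log B\,\prod\log A_i\Bigr).\tag{6}$$

**Lemma 4.** *For a constant $C_2$, every displacement at scale $j$ satisfies $2^{-C_2m\ell}\le|\delta|\le2\Lambda\eta$.*

*Proof.* Let primes denote values in $\rho'$. Then

$$\delta=(x'_b-x_b)-(G_b/G_a)(x'_a-x_a).$$

Both differences are less than $\eta$ in absolute value, and the second vanishes if $a=0$. The upper bound follows from (4).

The slope and offset of a segment are rationals with numerator and denominator at most $2^{O(m)}$. If there is no hole, or no segment before the hole, then $\delta$ is a nonzero difference of two such offsets, and $|\delta|\ge2^{-O(m)}$.

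Otherwise

$$\delta=As\Delta_1+\Delta_2.$$

Here $\Delta_1,\Delta_2$ are the changes in the offsets of the segments before and after the hole, $A$ is the slope of the latter segment, and $s$ is the slope of the hole. If the latter segment is absent, take $A=1$ and $\Delta_2=0$. By (4), $|s|\ge1/\Lambda$.

If one of the two terms vanishes, or if they have the same sign, then again $|\delta|\ge2^{-O(m)}$. In the remaining case,

$$|\delta|=|\Delta_2|\,\bigl|\,|A\Delta_1/\Delta_2|\,|s|-1\bigr|.$$

The number $|s|$ is a product of powers of finitely many fixed rationals, with exponents at most $N$. So (6) gives $|\delta|\ge2^{-O(m\log N)}$. ∎

Put $\theta=\gamma/\Lambda$. The *emergence time* of a graft is the first $T\ge b$ with $|\delta|g_T/g_b\ge\theta$, where the gains are those of $\rho$.

We have $2\Lambda\eta<\theta$, so $T>b$. By Lemma 4, (2), and the inequalities $m\le\sqrt n$ and $g_b\le g_M$, this time exists and $T\le N$. Its minimality gives

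$$|\delta|g_t/g_b<\gamma\quad(b\le t\le T),\qquad \theta\le|\delta|g_T/g_b<\Lambda\theta.\tag{7}$$

**Lemma 5.** *A good run $\rho$ admits at most $1/\theta$ grafts, at any scales, with pairwise disjoint pieces and a common emergence time $T$.*

*Proof.* All the pieces lie in $[0,T)$. For a subset $X$ of the grafts, let $\omega_X$ be the first $T$ transitions of $\rho$ with the grafts in $X$ applied. Its formal values and gains satisfy

$$\tilde x_t/\tilde G_t=x_0+\sum_{r<t}\beta_r/\tilde G_{r+1}.$$

Each replaced segment keeps its total slope. Its contribution to this sum therefore does not depend on which other grafts are applied.

Consider one graft, at $I=[a,b)$, and a maximal interval $U$ of steps in $[0,T)$ outside its piece. At all times in $U$, including the endpoints, the graft shifts $\tilde x_t/\tilde G_t$ by a constant $d_U$. We claim that

$$|d_U|\,g_t<\gamma\quad\text{at all these times.}\tag{8}$$

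Before the piece, $d_U=0$. From time $b$ on, (8) follows from (7). It remains to consider a hole starting at $a_1>a$. At time $a_1$ the graft shifts the value by

$$(x'_{a_1}-x_{a_1})-(G_{a_1}/G_a)(x'_a-x_a).$$

This is at most $2\eta$ in absolute value, by (3) if $a>0$, and because $x'_0=x_0$ if $a=0$. By (4), the shift stays at most $2\Lambda\eta<\gamma$ throughout the hole. This proves (8).

We now show by induction on $|X|$ that $\omega_X$ begins a run on $\mathcal I$ that is linear for $T$ steps. In each case we apply Lemma 3. The case $X=\emptyset$ is clear.

Let $X$ consist of one graft, taken from $\rho'$. Outside its piece, compare with $\rho$ and use (8). On its piece, compare with $\rho'$. The two runs induce the same affine map on the hole. So at the relevant times the formal value differs from $x'_t$ by $(x_a-x'_a)G'_t/G_a$. This is 0 if $a=0$, and is otherwise less than $\Lambda\eta<\gamma$ in absolute value, by (4) for $\rho'$.

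Let $|X|\ge2$. For a given step $t$, choose a graft $i\in X$ whose piece does not contain $t$, and compare with $\omega_{X\setminus\{i\}}$. The transitions at step $t$ agree. The values at times $t$ and $t+1$ differ by $d_U$ times the respective gains $\tilde G$, where $U$ is the interval for graft $i$ that contains step $t$.

If step $t$ is in no piece of $X$, these gains are those of $\rho$, and (8) applies. Otherwise the step is in a segment of another graft, and that segment lies in $U$. Types record the maximal gain on a segment, so $|\tilde G|$ is at most a gain of $\rho$ on that segment. Again (8) applies. This completes the induction.

Consequently the value of every $\omega_X$ at time $T$ lies in $[0,1]$. These values are $x_T+\sum_{i\in X}\lambda_i$, where $|\lambda_i|\ge\theta$ by (7). Taking first all the positive $\lambda_i$ and then all the negative ones gives $\sum_i|\lambda_i|\le1$. ∎

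**Lemma 6.** *Grafts on $\rho$ at different scales with the same emergence time have disjoint pieces.*

*Proof.* Let the scales be $j<j^*$, the displacements $\delta,\delta^*$, and the right ends of the nodes $b,b^*$. Suppose that step $t$ lies in both pieces.

By (3), $g_{t+1}\le g_{b^*}$. Between times $t+1$ and $b$ there are fewer than $2m_j$ steps of the first piece, and at most one hole, which starts at a positive time. So (4) gives $g_b\le\Lambda^{2m_j+1}g_{b^*}$. Now (7) and Lemma 4 give

$$|\delta|<\Lambda|\delta^*|\,g_b/g_{b^*}\le2\Lambda^{2m_j+3}\eta_{j^*}\le2\Lambda^{2m_j+3}\,2^{-m_j\ell^2}.$$

For large $n$, this contradicts $|\delta|\ge2^{-C_2m_j\ell}$. ∎

### 3.5. Counting the states

Let $\tau_j(\rho,I)$ be the number of different emergence times of grafts on $\rho$ at $I$, at scale $j$. By Lemmas 5 and 6, a given time occurs for at most $1/\theta$ pairs $(j,I)$. There are at most $N$ times. Hence each good run has a scale $j$ with

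$$\sum_I\tau_j(\rho,I)\le\frac{N}{\theta J}.\tag{9}$$

Given $j$ and the type of $\rho$, we describe the offsets of its marked nodes one at a time, in order of increasing node length.

For a node $I$, let $Y$ be the set of values of $o_I$ on those good runs of this type that agree with $\rho$ on all offsets described so far. The set $Y$ is finite and is determined by the description so far. It contains $y=o_I(\rho)$. For every other $y'\in Y$, the difference $y'-y$ is the displacement of a graft on $\rho$ at $I$.

While the current set has more than one point, divide its convex hull into $2\Lambda$ equal parts, name the part containing $y$, and keep only the points in that part.

In a round where the diameter is $D$, some point of the set is at distance between $D/2$ and $D$ from $y$. The next diameter is at most $D/(2\Lambda)$. The distances obtained in different rounds thus differ by a factor of at least $\Lambda$. By (7), the corresponding grafts have different emergence times. So there are at most $\tau_j(\rho,I)$ rounds.

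By (9), all the offsets are described by one word of length at most $N/(\theta J)$ over $2\Lambda$ letters. The type and the offset of the root determine $(M,q_M,G_M,x_M)$. By (5), the number of these tuples is at most

$$J\cdot2^{O(n/\ell)}\cdot(2\Lambda+1)^{N/(\theta J)}=2^{O(n\log\log n/\log n)}.$$

This proves Proposition 1. *Q.E.D.*

## 4. The lower bounds

### 4.1. Table look-up

We prove Theorem 1. Suppose that more than $2^{2^n-2^{n/3}}$ sets $S$ are accepted, and choose a state $z_S$ for each. Different sets have different states. All the streams are idle from a time $n'=O(n)$ on. Put $N=C_1n'$ and $\gamma=1/\Lambda$.

Partition the states according to their control state and to intervals of length less than $\gamma\Lambda^{-N}$. This takes $2^{O(n)}$ cells. Take a cell containing the most states $z_S$, and order its sets $S$ by their analog values. Split them into consecutive thirds $\mathcal C_1,\mathcal C_2,\mathcal C_3$. For large $n$,

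$$|\mathcal C_i|\ge2^{2^n-E},\qquad\text{where } E=2^{n/3+1}.\tag{10}$$

By Lemma 1, the runs from all these states on a given word $v$ have the same control states up to time $N$, or until they halt together. During this period their analog values depend monotonically on their initial values.

Call $v$ *poor* if, for some $i$, all the sets in $\mathcal C_i$ agree on whether they contain $v$. By (10), at most $3E$ words are poor.

Let $v$ not be poor. Then the runs on $v$ have four properties.

1. They do not halt by time $N$, since they would all halt.
2. None of their first $N$ slopes is zero, since they would all merge.
3. No run from $\mathcal C_2$ has $\alpha x+\beta\notin[0,1]$ in its first $N$ steps. Otherwise, by monotonicity, all runs from $\mathcal C_1$, or all runs from $\mathcal C_3$, would be clipped to the same value and merge.
4. Their common gains satisfy (2), with $n'$ in place of $n$. Indeed, one of the runs halts after time $N$, so Lemma 2 applies to it.

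Choose a prefix of length $\lceil\log_2(3E+1)\rceil$ that begins no poor word. Let $V$ be the set of words of length $n$ with this prefix. Then $|V|\ge2^{2n/3-4}$, and the streams of $V$ form a block family $\mathcal I$.

Fix $S_0\in\mathcal C_2$. By the four properties, all runs from $z_{S_0}$ on $\mathcal I$ are good. In particular, $(z_{S_0},\mathcal I)$ is safe. By Proposition 1, the tuple $(M,q_M,G_M,x_M)$ divides $V$ into $2^{o(n)}$ classes.

Let $S\in\mathcal C_2$, and let $\xi$ be the analog value of $z_S$ minus that of $z_{S_0}$. By property 3, the run from $z_S$ on $v\in V$ is in state $(q_M,\,x_M+G_M\xi)$ at time $M$. Its remaining input is idle. Hence $S\cap V$ is a union of classes, and

$$|\mathcal C_2|\le2^{\,2^n-|V|+2^{o(n)}}.$$

For large $n$, this contradicts (10). *Q.E.D.*

### 4.2. Halting times

We prove Theorem 2. Take $\gamma=\min(\varepsilon,1/\Lambda)$. It suffices to count halting times for one input length at a time. The streams of that length form a block family with $k=1$, idle from some time $n$ that exceeds the length by one. Put $N=C_1n$.

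Let $Z$ be the finite set of states whose analog value is 0, 1, or $\sigma(\beta)$ for one of the constants $\beta$. It contains the initial state. Before halting, every step that is not linear ends in $Z$.

Runs that halt by time $n+N$ give $O(n)$ halting times. So do runs that visit $Z$ at a time in $[n,n+N]$, because that time and state determine the rest of the run.

For any other halting run, let $t_0<n$ be the last time before $n$ at which its state $z$ is in $Z$. The next $N$ steps are linear. Regard them as a run from $z$ on the family $\mathcal I$ of all streams of our length with their first $t_0$ symbols removed.

Each stream of $\mathcal I$, preceded by the actual first $t_0$ symbols, is a direct input. The hypotheses therefore make $(z,\mathcal I)$ safe. Our run is good by Lemma 2. Its halting time is determined by $t_0$ and $(M,q_M,x_M)$. There are $O(n)$ pairs $(t_0,z)$, so Proposition 1 gives the stated bound.

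The last assertion follows by a standard incompressibility argument (Li & Vitányi, 2008). Let $U$ be an optimal machine for plain Kolmogorov complexity. Suppose that a computable map $e$, with $|e(p)|\le c|p|+c$, reduces the domain of $U$ to the network's halting set.

Let $h$ be the number of different halting times on inputs of length at most $cn+c$. Given $n$ and $h$, run the network on all these inputs in lockstep until $h$ halting times have appeared. No other run will ever halt. We then know on which programs of length at most $n$ the machine $U$ halts, and can print the first word that none of them outputs.

This word has complexity greater than $n$. Yet it has been described with $O(\log n+\log(h+1))=o(n)$ bits, a contradiction. *Q.E.D.*

## 5. Turing machine simulation with one squaring neuron

We prove Theorem 3. As in Section 2, Boolean neurons implement a finite control, which now selects a polynomial of degree at most 2 to apply to $x$.

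### 5.1. Encodings

The value $x\in[0,1)$ will always have a finite binary expansion with at most nine ones. Hence either $x\ge\frac12$ or $x\le\frac12-2^{-10}$. The neuron

$$b:=\sigma\bigl(2^{10}(x-\tfrac12)+1\bigr)$$

is therefore Boolean, and reports the first binary digit of $x$. The control can pop this digit by $x:=2x-b$, and push a digit $c$ by $x:=(x+c)/2$. It waits one step for $b$ before each pop. It can also inspect a bounded number of digits, by popping them and pushing them back.

For even $i\ge2$, odd $k\ge3$ and $d\ge1$, put

$$\langle i,k,d\rangle=2^{-i}+2^{-i-k}+2^{-w},\qquad w=2i+2k+d.$$

Inspection tells whether $i=2$ and, when it does, whether $k=3$. We use four operations.

| Operation | Condition | Result from $\langle i,k,d\rangle$ |
|---|---|---|
| Down: push 00 | $d\ge3$ | $\langle i+2,k,d-2\rangle$ |
| Up: pop 00 | $i\ge4$ | $\langle i-2,k,d+2\rangle$ |
| Shorten: pop 0100, push 01 | $i=2,\ k\ge5$ | $\langle 2,k-2,d+2\rangle$ |
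| Square: $x:=x+x^2$, pop through the sixth 1, push 0 | none | $\langle i,k,d+1\rangle$ |

The first three results follow from the definition. For the fourth, the terms of $x+x^2$ are powers of two at the positions

$$i,\quad i+k,\quad 2i,\quad 2i+k-1,\quad 2i+2k,\quad w,\quad w+i-1,\quad w+i+k-1,\quad 2w.$$

Among the first five, $i+k$ is odd and less than $2i+2k$, while the other four are even and increasing. The last five positions are increasing. So all nine are distinct, the fifth 1 is at $2i+2k$, and the sixth is at $w$.

Popping through position $w$ leaves $2^{1-i}+2^{1-i-k}+2^{-w}$. Pushing 0 then gives $\langle i,k,d+1\rangle$. During Square the control also learns whether $d$ was 1, since exactly then the fifth and sixth ones are adjacent.

### 5.2. The read-in stage

On the first input bit $c$, set $x:=(2-c)/8$. On each later bit $c$, set $x:=(2-c)x^2/2$. After the word $v$ we have $x=2^{-m}$, where $m$ is the number with binary expansion $1v$.

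Now apply $x:=x^2/2$, and then $x:=\frac14+\frac x4+\frac{x^2}{128}$. The result is $\langle2,2m+1,3\rangle$.

### 5.3. Computational cycles

We regard $\langle2,k,R+2\rangle$ as holding an integer $R\ge1$ in a register. Initially $R=1$. One cycle multiplies $R$ by a ratio $a/p\ge2$ from a fixed finite list, where $p$ is 1 or a prime dividing $R$. It has two stages.

In the first stage, repeat Down followed by Square, until Square reports $d=1$. In round $r$, Square is applied to $\langle2r+2,k,R+1-r\rangle$. So there are exactly $R$ rounds, and they end at $\langle2R+2,k,2\rangle$. By counting the rounds modulo finitely many primes, the control learns which of them divide $R$. It can then choose $a/p$.

In the second stage, apply Up until $i=2$, which takes $R$ applications. After every $p$th one, apply Square $a-2p$ times. The result is

$$\langle2,\ k,\ 2+2R+(a-2p)R/p\rangle=\langle2,\ k,\ aR/p+2\rangle.$$

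To load the input, repeat the following while $k>3$. Perform a cycle with multiplier 5, but omit two Squares from its second stage, and then apply Shorten. Shorten restores the two missing units of $d$. This loop ends with $R=5^{m-1}$.

For any recursively enumerable language, some machine with finitely many counters halts, when started with $m-1$ in its first counter and zero in the others, exactly when $v$ belongs to the language (Minsky, 1967). Following Minsky, represent the counters by the exponents in $R$ of distinct primes $p_1=5,p_2,\dots,p_s$. Choose a further prime $\pi>2\max p_j$, whose exponent is ignored.

To increment counter $j$, multiply by $p_j$. To test it and decrement it if positive, multiply by $\pi/p_j$ when $p_j$ divides $R$, and by $\pi$ otherwise. All these multipliers are at least 2. The control sets $H=1$ when the counter machine halts.

At every step $x$ lies in $[0,1)$ and has at most nine ones. The run is therefore legal, and $x$ is never clipped. *Q.E.D.*
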